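# A sharp bound on the gap between gradient descent and the regularization path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider linear classification with a convex, strictly decreasing loss whose empirical risk has no minimizer. Ji, Dudík, Schapire and Telgarsky (2020) proved that if either small-step gradient descent or the $\ell_2$ regularization path converges in direction, then both converge to the same direction. Such convergence can fail, and their theorem then gives no information.

We prove a comparison with no convergence hypothesis. Let $\Delta$ be the angular Hausdorff distance between the two sets of limit directions. Then both sets have diameter at least $\arcsin(\tan\Delta)-\Delta$, and this function is optimal at every value of $\Delta$, already for separable data in the plane. If either direction varies slowly, the two paths track each other even when neither converges. For Lipschitz losses the results hold at every constant step size, whether or not the data are separable.

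## 1 Introduction

When many predictors fit the training data, the training procedure decides which one is returned. A norm constraint makes this choice explicitly, and gradient descent makes it implicitly. For linear classifiers trained with the logistic or exponential loss, the two choices agree in the limit: both maximize the margin (Rosset et al., 2004; Soudry et al., 2018; Ji and Telgarsky, 2019).

Ji et al. (2020) extended this agreement to all convex, strictly decreasing losses, under two hypotheses. The step size must be small, and one of the two paths must be known to converge in direction. They also built a loss that violates the second hypothesis. This leaves a basic question open.

> *If neither path is known to converge in direction, how far apart can they be?*

Two planar examples from Section 3.1 show what an answer must account for. In the first, the loss has a polynomial tail whose exponent drifts slowly. Both directions wander forever, yet the angle between them tends to zero. In the second, the loss stays within constant factors of a fixed power. The regularization path returns infinitely often to a direction almost $45^\circ$ away from every late iterate of gradient descent. The difference lies in how much the paths turn while their norms grow by a bounded factor.

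### 1.1 Contributions

Let $z_1,\dots,z_n\in\mathbb R^d$ be the examples multiplied by their labels, with $\|z_i\|\le1$. The loss $\ell$ is always convex, differentiable, and strictly decreasing to $0$. The empirical risk, gradient descent, and the regularization path are
$$
\mathcal R(w)=\frac1n\sum_{i=1}^n\ell(\langle z_i,w\rangle),\qquad
w_{t+1}=w_t-\eta\nabla\mathcal R(w_t),\qquad
\bar w(B)=\operatorname*{arg\,min}_{\|w\|\le B}\mathcal R(w).
$$
Let $\Omega_{\rm gd}$ and $\Omega_{\rm reg}$ be the sets of limit points of $w_t/\|w_t\|$ as $t\to\infty$ and of $\bar w(B)/B$ as $B\to\infty$. Distances between directions are angles, and $\Delta$ is the Hausdorff distance between $\Omega_{\rm gd}$ and $\Omega_{\rm reg}$. Define
$$
\Phi(\theta)=\arcsin(\tan\theta)-\theta,\qquad 0\le\theta\le\pi/4 .
$$
This function increases from $0$ to $\pi/4$, and $\Phi(\theta)\ge\tan\theta-\sin\theta\ge\theta^3/2$.

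**Theorem 1 (summary of Theorems 4, 8 and 10).** *Suppose $\mathcal R$ has no minimizer. Suppose also that $\eta$ is small in the sense of (3) below, or that $\ell$ is Lipschitz and $\eta>0$ is arbitrary. Then $\Delta\le\pi/4$ and*
$$
\Phi(\Delta)\le\min\{\operatorname{diam}\Omega_{\rm gd},\ \operatorname{diam}\Omega_{\rm reg}\}.
$$
*For every $\theta\in(0,\pi/4)$, there are separable problems in $\mathbb R^2$ with $\Delta$ arbitrarily close to $\theta$ and the right side arbitrarily close to $\Phi(\theta)$.*

The main theorem of Ji et al. (2020) is the case where the step size is small and the right side is zero.

Section 2 proves the inequality for every convex function without a minimizer. The version there compares the paths point by point, and replaces the diameters by smaller quantities that can vanish for nonconvergent paths.

Section 3 treats separable data. It allows any step size and also covers stochastic gradient descent. It then shows that $\Phi$ is optimal. If only the oscillation of the regularization path is known, the optimal exponent is $1/3$ for dimension-free bounds and $1/2$ in each fixed dimension $d\ge3$.

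Section 4 allows any step size on general data, and Section 5 lists open problems.

### 1.2 Related work

The closest work is Ji et al. (2020). We use their observation that gradient descent moves closer to every point of smaller risk. Their proof that convergence of gradient descent implies convergence of the regularization path compares the distances from two iterates to $\bar w(B)$, and a cubic term already appears there. We turn that comparison into a self-bounding inequality, which needs no limit and treats the two paths symmetrically. Sun et al. (2023) extend the opposite implication to mirror descent, again assuming that the regularized direction exists.

Without convergence hypotheses, the best angle bound we know of is due to Wu et al. (2025). For a smooth convex objective, a small step size and $w_0=0$, they show that $w_t$ is within angle $\pi/4$ of the ridge solution with penalty $1/(\eta t)$. Our bound on $\Delta$ is below $\pi/4$ as soon as either path oscillates by less than $\pi/4$, and we show that $\pi/4$ is optimal in general. Suggala et al. (2018) compare the paths under strong convexity, and note that they can have different finite limits without it. Paik et al. (2026) compare penalized objective values.

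For separable data, directional convergence is known for logistic regression at any step size (Wu et al., 2023), and for small-step stochastic gradient descent with exponential tails (Nacson et al., 2019). Bao et al. (2025) study convergence of the risk at any step size for Fenchel–Young losses. On nonseparable data, large steps can produce cycles (Meng et al., 2024).

Our fixed-dimension bound uses the length estimate for self-contracted curves (Manselli and Pucci, 1991; Daniilidis et al., 2015). Our lower bounds are in the spirit of Durand-Cartagena and Lemenant (2019) and Bolte and Pauwels (2022), who build convex functions with prescribed gradient curves or sublevel sets. Here the function must also be an empirical risk with a single loss.

## 2 Small oscillation of either path keeps the two paths close

In this section $f:\mathbb R^d\to\mathbb R$ is any differentiable convex function without a minimizer, and $\bar w(B)$ minimizes $f$ over the ball of radius $B$. No interior point of the ball can do so. Hence $\bar w(B)$ has norm $B$ and is the projection of the origin onto its own sublevel set. In particular,
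$$
f(y)\le f(\bar w(B))\quad\Longrightarrow\quad\langle y,\bar w(B)\rangle\ge B^2,\ \text{ that is, }\ \|y-\bar w(B)\|^2\le\|y\|^2-B^2. \tag{1}
$$
The map $B\mapsto f(\bar w(B))$ is continuous and strictly decreases to $\inf f$.

We need only one property of the algorithm, an approximate form of Fejér monotonicity.

**Definition 2.** A sequence $(w_t)$ is *admissible* for $f$ if $\|w_t\|\to\infty$ and there are numbers $\delta_t=o(\|w_t\|)$ such that
$$
\|w_t-y\|\le\|w_s-y\|+\delta_t\qquad\text{whenever } s\le t\text{ and } f(y)\le\min_{s\le r<t}f(w_r). \tag{2}
$$

**Lemma 3.** *Gradient descent on $f$ is admissible if, for all $t$,*
$$
f(w_{t+1})-f(w_t)\le-\tfrac\eta2\|\nabla f(w_t)\|^2. \tag{3}
$$

Condition (3) is the descent condition of Ji et al. (2020). It holds, for example, when $f$ is $\beta$-smooth and $\eta\le1/\beta$.

The *oscillation* of a path is the largest angle by which it keeps turning while its norm grows by a bounded factor:
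$$
\begin{aligned}
\omega_{\rm gd}&=\sup_{\lambda>1}\lim_{T\to\infty}\sup\{\angle(w_s,w_t):\ s,t\ge T,\ \|w_s\|\le\|w_t\|\le\lambda\|w_s\|\},\\
\omega_{\rm reg}&=\sup_{\lambda>1}\lim_{T\to\infty}\sup\{\angle(\bar w(B),\bar w(B')):\ T\le B\le B'\le\lambda B\}.
\end{aligned}
$$
By compactness, $\omega_{\rm gd}\le\operatorname{diam}\Omega_{\rm gd}$ and $\omega_{\rm reg}\le\operatorname{diam}\Omega_{\rm reg}$. We pair $\bar w(B)$ with the first iterate that does at least as well, and measure their relative distance:
$$
t(B)=\min\{t:f(w_t)\le f(\bar w(B))\},\qquad
\rho=\limsup_{B\to\infty}\frac{\|w_{t(B)}-\bar w(B)\|}{B}.
$$

**Theorem 4.** *Let $(w_t)$ be admissible for $f$. Put $\omega=\min\{\omega_{\rm gd},\omega_{\rm reg}\}$ and $\theta=\arctan\rho$.*

1. *We have $\rho\le1$ and $\Phi(\theta)=\arcsin\rho-\arctan\rho\le\omega$.*
2. *We have $t(B)\to\infty$ and $\limsup_B\angle(w_{t(B)},\bar w(B))\le\theta$. There are also radii $B_t\to\infty$ with $\limsup_t\angle(w_t,\bar w(B_t))\le\theta$. Hence $\Delta\le\theta\le(2\omega)^{1/3}$.*
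3. *If $\omega=0$, then $\|w_t-\bar w(\|w_t\|)\|=o(\|w_t\|)$.*

All proofs for this section are in Appendix A. The idea for Theorem 4 is to look back to an iterate $w_s$ of norm about $B\cos(\theta+\omega)$. Its angle to $\bar w(B)$ can be bounded in two ways. We can move along the iterates to $w_{t(B)}$ and then cross to the regularization path, or we can cross first and then move along the regularization path. Crossing costs $\theta$, and moving along the steadier path costs $\omega$.

The angle is therefore at most $\theta+\omega$, which puts $w_s$ within distance $B\sin(\theta+\omega)$ of $\bar w(B)$. By (2), the later iterate $w_{t(B)}$ is essentially no farther away. So $\tan\theta\le\sin(\theta+\omega)$, which is part 1.

The dependence on $\omega_{\rm reg}$ improves when the length of the path is controlled.

**Theorem 5.** *Every admissible sequence in $\mathbb R^d$ satisfies $\rho^2\le C_d\,\omega_{\rm reg}$, where $C_d$ depends only on $d$. If a unit vector $\hat u$ and a number $\gamma>0$ satisfy $\langle\hat u,w_{t+1}-w_t\rangle\ge\gamma\|w_{t+1}-w_t\|$ for all $t$, then also $\rho^2\le8\,\omega_{\rm reg}/\gamma$.*

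## 3 Any step size for the linearly separable case

Now let $f=\mathcal R$, and suppose a unit vector $\hat u$ satisfies $\langle\hat u,z_i\rangle\ge\gamma>0$ for all $i$. Stochastic gradient descent is the iteration $w_{t+1}=w_t-\eta\,\ell'(\langle z_{i_t},w_t\rangle)z_{i_t}$, with independent uniform indices $i_t$.

**Theorem 6.** *Suppose the data are separable and $\ell$ is Lipschitz. For every $\eta>0$ and every $w_0$, gradient descent is admissible for $\mathcal R$, and stochastic gradient descent is admissible almost surely. For both methods, Theorem 4 applies and $\rho^2\le8\,\omega_{\rm reg}/\gamma$.*

Some growth condition on the loss is needed, since large steps can diverge under the exponential loss (Wu et al., 2023).

The proof, in Appendix B, uses the perceptron argument of Novikoff (1962). Each step has a component along $\hat u$ proportional to its length. So $\|w_t\|$ is comparable to the distance traveled, while the errors caused by large steps and sampling are of lower order.

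### 3.1 How far apart can the two paths stay?

We first show that Theorem 4 can describe gradient descent completely when no limit exists.

**Proposition 7.** *Let $b(a)=2+\sin\ln\ln\ln a$. Let $\ell(a)=a^{-b(a)}$ beyond a sufficiently large threshold, and extend $\ell$ to the left by its tangent line. On the data $z_1=z_2=(1,0)$ and $z_3=(0,1)$, gradient descent with any step size satisfies*
$$
w_{t,1}/w_{t,2}=2^{1/(2+b(\|w_t\|))}+o(1).
$$
*Here $\omega_{\rm reg}=0$, and neither path converges in direction.*

For the lower bounds, an *instance* consists of a separable data set and a loss with additional regularity: it is $C^\infty$ and Lipschitz, $\ell''$ is bounded, and $\ell(a)=\Theta(a^{-b})$ as $a\to\infty$ for some $b>0$. The conclusions hold for every $w_0$ and every sufficiently small $\eta$.

**Theorem 8.** *For every $\theta\in(0,\pi/4)$ and $\epsilon>0$, there is an instance in $\mathbb R^2$ such that $\operatorname{diam}\Omega_{\rm gd}\le\Phi(\theta)+\epsilon$, and some direction in $\Omega_{\rm reg}$ is at angle at least $\theta-\epsilon$ from all of $\Omega_{\rm gd}$.*

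Thus $\Phi$ and the constant $\pi/4$ are both optimal. The next result reverses the roles of the two paths.

**Theorem 9.** *For every $r\in(0,1/20]$, there are*

* *an instance in $\mathbb R^3$ with $\operatorname{diam}\Omega_{\rm reg}\le8r^2$, and*
* *an instance in dimension at most $r^{-4}$ with $\operatorname{diam}\Omega_{\rm reg}\le32r^3$,*

*in each of which some direction in $\Omega_{\rm gd}$ is at angle at least $r/4$ from all of $\Omega_{\rm reg}$.*

So the square root in Theorem 5 is optimal for every $d\ge3$, and no dimension-free bound improves on the order $\omega_{\rm reg}^{1/3}$.

Both theorems come from one construction, given in Appendix B.1. We repeat the examples with very different multiplicities, so that gradient descent handles them one at a time and traces a prescribed polygon. The loss is a sum of smoothed hinges at geometrically growing scales, which makes the polygon recur forever. For Theorem 8, the polygon follows a circular arc centered at a point that the regularization path nearly visits. For Theorem 9, it spirals away from an axis while the regularization path stays near that axis.

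## 4 Any step size for the general case

For small steps, Lemma 3 already covers all data sets. With large steps and nonseparable data, the risk need not approach its infimum, so the iterates need not be admissible for $\mathcal R$. We pass to a reduced problem, using the decomposition of Ji and Telgarsky (2019).

Let $K=\{y:\langle z_i,y\rangle\ge0\text{ for all }i\}$. Let $D_c$ be the set of indices $i$ such that $\langle z_i,y\rangle>0$ for some $y\in K$, and let $D_s$ be the set of remaining indices. Split $\mathcal R=\mathcal R_s+\mathcal R_c$ accordingly, and put $S=\operatorname{span}\{z_i:i\in D_s\}$.

**Theorem 10.** *Suppose $\ell$ is Lipschitz and $\mathcal R$ has no minimizer. Run gradient descent with any $\eta>0$ and any $w_0$. Let $f$ be the restriction of $\mathcal R_c$ to $S^\perp$, and let $\bar w'(B)$ be its regularization path. Then $f$ has no minimizer, and there is a sequence $(w'_t)$, admissible for $f$, such that*
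$$
\|w_t-w_t'\|=O(1)\qquad\text{and}\qquad\|\bar w(B)-\bar w'(B)\|=O(\sqrt B).
$$
*Consequently, the conclusions of Theorem 4 and the bound $\rho^2\le C_d\,\omega_{\rm reg}$ hold for $(w_t)$ and $\bar w$, with $t(B)$ computed from $(w_t')$ and $\bar w'$.*

The proof, in Appendix C, first shows that both paths have bounded components in $S$. Such a component changes each margin by a bounded amount. A fixed shift along a direction that separates $D_c$ compensates for this change.

## 5 Concluding remarks and open problems

The asymptotic gap between gradient descent and the regularization path is controlled by the oscillation of whichever path is steadier, and $\Phi$ gives the exact worst-case relation.

For bounds in terms of $\omega_{\rm reg}$ alone, we found the optimal exponents for $d\ge3$, but not the optimal constants. Theorem 9 forces $C_d$ to grow at least like $d^{1/4}$. What is its true order?

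Our stochastic result assumes separability. On general data, can random excursions within $S$ affect the limit directions?

Finally, (2) is a Euclidean property. Is there a similar inequality for coordinate descent and the $\ell_1$ regularization path?

## Appendix A. Omitted proofs from Section 2

**Proof of Lemma 3.** Ji et al. (2020, Lemma 2) show that if a differentiable convex $f$ has no minimizer, then (3) implies $\|w_t\|\to\infty$.

If $f(y)\le f(w_r)$, convexity gives $\langle w_{r+1}-w_r,\,y-w_r\rangle\ge0$, and so
$$
\|w_{r+1}-y\|^2\le\|w_r-y\|^2+\|w_{r+1}-w_r\|^2 .
$$
Thus (2) holds with $\delta_t^2=\sum_{r<t}\|w_{r+1}-w_r\|^2$. By (3) and convexity,
$$
\delta_t^2\le2\eta\,(f(w_0)-f(w_t))\le2\eta\,\|\nabla f(w_0)\|\,\|w_t-w_0\|=o(\|w_t\|^2).\qquad\blacksquare
$$

**Proof of Theorem 4.**

*Step 1: matching each radius to an iterate.* The index $t(B)$ is finite. Otherwise (2), with $s=0$ and $y=\bar w(B)$, would bound $\|w_t\|-\delta_t$ for all $t$. The index is nondecreasing in $B$. It tends to infinity because $f(\bar w(B))\to\inf f$, while $f(w_t)>\inf f$ for each $t$.

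We may apply (2) with $t=t(B)$, $y=\bar w(B)$ and any $s\le t(B)$. The choice $s=0$ shows that $\|w_{t(B)}\|=O(B)$, and hence $\delta_{t(B)}=o(B)$. Therefore
$$
\|w_{t(B)}-\bar w(B)\|\le\|w_s-\bar w(B)\|+o(B)\qquad\text{uniformly in } s\le t(B). \tag{4}
$$
Taking $s=0$ again gives $\rho\le1$. Together with (1), this yields
$$
B\le\|w_{t(B)}\|\le(2+o(1))B. \tag{5}
$$
By (1), the component of $w_{t(B)}$ along $\bar w(B)$ is at least $B$. Its orthogonal component has norm at most $\|w_{t(B)}-\bar w(B)\|$. So
$$
\angle(w_{t(B)},\bar w(B))\le\theta+o(1). \tag{6}
$$

*Step 2: matching each iterate to a radius.* Given $t$, let $r$ be the first index that minimizes $f(w_0),\dots,f(w_t)$. By Step 1, $f(w_r)\to\inf f$ as $t\to\infty$. For large $t$ we can therefore define $B_t$ by $f(\bar w(B_t))=f(w_r)$. Then $B_t\to\infty$ and $t(B_t)=r$.

Applying (2) with $s=r$ and $y=w_r$ gives $\|w_t-w_{t(B_t)}\|\le\delta_t$. With (5) and (6), we obtain
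$$
\angle(w_t,\bar w(B_t))\le\theta+o(1),\qquad 1-o(1)\le\|w_t\|/B_t\le2+o(1). \tag{7}
$$
By compactness of the sphere, (6) and (7) imply $\Delta\le\theta$.

*Step 3: the inequality.* If $\theta=0$ or $\theta+\omega\ge\pi/2$, then $\arcsin\rho\le\theta+\omega$ is immediate. Otherwise let $c=\cos(\theta+\omega)\in(0,1)$, and let $s=s(B)$ be the first index with $\|w_s\|\ge cB$. Then $s\to\infty$, and $s\le t(B)$ by (5). Applying (2) over one step, with $y=w_{s-1}$, gives $\|w_s-w_{s-1}\|\le\delta_s$. Hence $\|w_s\|=(c+o(1))B$.

By (5) and (7), the ratios $\|w_{t(B)}\|/\|w_s\|$ and $B/B_s$ lie in $[1,3/c]$ for large $B$. So the following bounds both hold:
$$
\begin{aligned}
\angle(w_s,\bar w(B))&\le\angle(w_s,w_{t(B)})+\angle(w_{t(B)},\bar w(B))\le\omega_{\rm gd}+\theta+o(1),\\
\angle(w_s,\bar w(B))&\le\angle(w_s,\bar w(B_s))+\angle(\bar w(B_s),\bar w(B))\le\theta+\omega_{\rm reg}+o(1).
\end{aligned}
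$$
Now (4) and the law of cosines give
$$
\rho^2\le1+c^2-2c\cos(\theta+\omega)=\sin^2(\theta+\omega).
$$
This proves part 1. Part 2 follows, since $\Phi(\theta)\ge\theta^3/2$.

*Step 4: the case $\omega=0$.* Here $\rho=0$, so Step 2 gives $\|w_t-\bar w(B_t)\|=o(B_t)$. In particular, $\|w_t\|/B_t\to1$. By (1),
$$
\|\bar w(\|w_t\|)-\bar w(B_t)\|^2\le\big|\|w_t\|^2-B_t^2\big|=o(B_t^2),
$$
which proves part 3. $\blacksquare$

A sequence $y_0,\dots,y_m\in\mathbb R^d$ is *self-contracted* if $\|y_j-y_k\|\le\|y_i-y_k\|$ whenever $i\le j\le k$. We use the length theorem of Daniilidis et al. (2015), applied to a piecewise constant curve. It states that such a sequence satisfies
$$
\sum_{j=1}^m\|y_j-y_{j-1}\|\le c_d\max_{i,j}\|y_i-y_j\|,
$$
where $c_d$ depends only on $d$.

**Proof of Theorem 5.** Fix an integer $m\ge1$, and put $b_j=j/m$. Choose a sequence $B\to\infty$ along which the limsup defining $\rho$ is a limit and, for $1\le j\le m$,
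$$
w_{t(b_jB)}/B\to y_j,\qquad \bar w(b_jB)/(b_jB)\to u_j .
$$
Put $y_0=0$ and $u=u_m$. Then $\|u_j-u\|\le\omega_{\rm reg}$. Passing to the limit in (5), (1) and (4) gives
$$
\|y_j\|\le2,\qquad\langle y_j,u_j\rangle\ge b_j,\qquad\|y_j-b_ju_j\|\le\|y_{j-1}-b_ju_j\| .
$$
Let $E_j=\|y_j-b_ju\|^2$, so that $E_0=0$ and $E_m=\rho^2$. The third relation gives
$$
E_j-\|y_{j-1}-b_ju\|^2\le2b_j\langle y_j-y_{j-1},\,u_j-u\rangle\le2\omega_{\rm reg}\|y_j-y_{j-1}\|.
$$
The first two relations give $\langle y_{j-1},u\rangle\ge b_{j-1}-2\omega_{\rm reg}$, which is also true for $j=1$. Hence
$$
\|y_{j-1}-b_ju\|^2-E_{j-1}=\frac1{m^2}-\frac2m\big(\langle y_{j-1},u\rangle-b_{j-1}\big)\le\frac1{m^2}+\frac{4\omega_{\rm reg}}m .
$$
Add the last two displays and sum over $j$. With $L=\sum_j\|y_j-y_{j-1}\|$, the result is
$$
\rho^2\le(2L+4)\,\omega_{\rm reg}+1/m .
$$

It remains to bound $L$ independently of $m$. For $i<j\le k$, apply (2) with $t=t(b_jB)$, $y=w_{t(b_kB)}$ and $s=t(b_iB)$, taking $s=0$ if $i=0$. In the limit, this shows that $(y_j)$ is self-contracted, so $L\le4c_d$. Under the additional hypothesis we have $\gamma\le1$ and $L\le\langle\hat u,y_m\rangle/\gamma\le2/\gamma$. Letting $m\to\infty$ proves both bounds. $\blacksquare$

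## Appendix B. Omitted proofs from Section 3

The following criterion is used here and in Appendix C.

**Lemma 11.** *Let $\tilde w_{t+1}=\tilde w_t+\xi_t$, where $\|\xi_t\|\le H$ and $\langle\hat u,\xi_t\rangle\ge\gamma\|\xi_t\|$ for a unit vector $\hat u$ and some $\gamma>0$. Suppose $A_t=\sum_{s<t}\|\xi_s\|\to\infty$. Suppose also that there are numbers $e_t=o(A_t)$ such that $\|w_t-\tilde w_t\|\le e_t$ and*
$$
f(y)\le f(w_t)\quad\Longrightarrow\quad\langle\xi_t,y-\tilde w_t\rangle\ge-e_t\|\xi_t\| .
$$
*Then $(w_t)$ is admissible for $f$.*

**Proof.** Replacing $e_t$ by its running maximum, we may assume it is nondecreasing. We have
$$
\|w_t\|\ge\gamma A_t-\|\tilde w_0\|-e_t=(\gamma-o(1))A_t .
$$
If $f(y)\le f(w_r)$, then
$$
\|\tilde w_{r+1}-y\|^2\le\|\tilde w_r-y\|^2+(2e_r+H)\|\xi_r\| .
$$
Summing over $s\le r<t$ gives (2) with $\delta_t=2e_t+\sqrt{(2e_t+H)A_t}=o(A_t)$. $\blacksquare$

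**Proof of Theorem 6.** Let $\ell$ be $G$-Lipschitz. For either method, put
$$
\xi_t=-\eta\nabla\mathcal R(w_t),\qquad A_t=\sum_{s<t}\|\xi_s\|,\qquad\tilde w_t=w_0+\sum_{s<t}\xi_s,\qquad m_t=w_t-\tilde w_t .
$$
Every nonnegative combination $v$ of the $z_i$ satisfies $\langle\hat u,v\rangle\ge\gamma\|v\|$. Both $\xi_t$ and $w_{t+1}-w_t$ are such combinations, and both have norm at most $\eta G$.

The sequence $m_t$ is a martingale, and it is identically zero for gradient descent. Writing $\mathbb E_t$ for expectation given the first $t$ steps,
$$
\mathbb E_t\|m_{t+1}-m_t\|^2\le\mathbb E_t\|w_{t+1}-w_t\|^2\le\frac{\eta G}\gamma\,\mathbb E_t\langle\hat u,w_{t+1}-w_t\rangle\le\frac{\eta G}\gamma\|\xi_t\| .
$$
The number $A_{t+1}$ is determined by the first $t$ steps, and $\sum_t\|\xi_t\|/(1+A_{t+1})^2\le1$. So the martingale $\sum_t(m_{t+1}-m_t)/(1+A_{t+1})$ is bounded in $L^2$, and it converges almost surely. Fix an outcome where it converges.

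If $A_t$ were bounded, then $\tilde w_t$ would converge, and so would $m_t$, by Abel's test. Since $\xi_t\to0$, the limit of $w_t$ would be a zero of $\nabla\mathcal R$. This is impossible, because $\ell'<0$ gives $\langle\hat u,\nabla\mathcal R\rangle<0$ everywhere. Hence $A_t\to\infty$, and Kronecker's lemma gives $\|m_t\|=o(A_t)$.

Finally, $\mathcal R(y)\le\mathcal R(w_t)$ implies $\langle\xi_t,y-w_t\rangle\ge0$. So Lemma 11 applies with $e_t=\|m_t\|$. The bound on $\rho$ follows from Theorem 5. $\blacksquare$

### B.1 Omitted proofs from Section 3.1

**Proof of Proposition 7.** Write $a=e^s$ and $\ell(a)=e^{-\phi(s)}$, where $\phi(s)=s(2+\sin\ln\ln s)$. Then $\phi'(s)=b(a)+o(1)$ and $\phi''(s)=o(1)$. Since
$$
-a\ell'(a)=\phi'e^{-\phi}\qquad\text{and}\qquad a^2\ell''(a)=\big((\phi')^2+\phi'-\phi''\big)e^{-\phi},
$$
the extended loss is convex, Lipschitz, and strictly decreasing to $0$. Also, the function $\psi(s)=\ln(a/|\ell'(a)|)$ satisfies $\psi'(s)=2+b(a)+o(1)$.

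Write $\bar w(B)=(p_1,p_2)$. Both coordinates tend to infinity, because the risk tends to $0$. By first-order optimality, $(p_1,p_2)$ is a positive multiple of $(2|\ell'(p_1)|,|\ell'(p_2)|)$. That is, $\psi(\ln p_1)-\psi(\ln p_2)=\ln2$.

The mean value theorem shows that $\ln(p_1/p_2)$ is bounded. So $b=b(B)+o(1)$ between $p_2$ and $p_1$, and therefore
$$
p_1/p_2=2^{1/(2+b(B))}+o(1).
$$
This ratio has no limit. It changes by $o(1)$ on $[B,\lambda B]$ for each fixed $\lambda$, so $\omega_{\rm reg}=0$. Now apply Theorem 6 and part 3 of Theorem 4. $\blacksquare$

We next describe the construction behind the lower bounds. Given vectors $z_1,\dots,z_N$ with $N\ge2$, call $y$ a *$j$-witness* if $\langle z_i,y\rangle\ge1$ for $i\le j$ and $\langle z_i,y\rangle>0$ for all $i$. A *template* consists of such vectors together with points $v_0=0,v_1,\dots,v_N$ such that, for each $j\ge1$:

* $v_j-v_{j-1}$ is a nonnegative multiple of $z_j$;
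* $\langle z_j,v_j\rangle=1$;
* $v_j$ is a $j$-witness.

In particular, $v_1=z_1/\|z_1\|^2$ and $\langle z_i,z_1\rangle>0$ for all $i$.

Fix a convex $C^\infty$ function $h$ with $h=0$ on $[0,\infty)$ and $h'=-1$ on $(-\infty,-1]$. Given a template and a large integer $M$, take $M^{N-j}$ copies of each $z_j$ as the data, and use the loss
$$
\ell(a)=\sum_{k\ge1}M^{-Nk}\,h(a-M^k).
$$
The data are separated by $v_N$. The loss is convex, $C^\infty$, Lipschitz and strictly decreasing, and $\ell''$ is bounded. The bounds $M^k-a-1\le h(a-M^k)\le\max\{M^k-a,0\}$ give $\ell(a)=\Theta(a^{1-N})$. So this is an instance. We need not normalize the data, since dividing them by a constant and rescaling the argument of $\ell$ leaves $\mathcal R$ unchanged.

The risk is
$$
\mathcal R(w)=\sum_{k\ge1}\sum_{j=1}^N\mu_{k,j}\,h(\langle z_j,w\rangle-M^k),\qquad\mu_{k,j}=M^{N-Nk-j}/n .
$$
Order its terms lexicographically by $(k,j)$. Below, $C$ denotes constants that depend only on the template. We use two facts.

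* **(F1)** Consecutive weights have ratio $1/M$. So the sum of all terms after $(k,j)$ is $(C\mu_{k,j}/M)$-Lipschitz.
* **(F2)** If $y$ is a $j$-witness and $M\min_i\langle z_i,y\rangle\ge1$, then all terms up to and including $(k,j)$ vanish at $M^ky$.

**Lemma 12.** *Let $P$ be the set of directions of points on the closed polygon $v_1v_2\cdots v_Nv_1$. The following statements hold for all large $M$.*

(a) *Let $\mathcal R$ be $\beta$-smooth and $\eta\le1/\beta$. For every $w_0$, each element of $\Omega_{\rm gd}$ is within $C/M$ of $P$, and some element is within $C/M$ of the direction of $v_N$.*

(b) *If $\|y\|\le B$ and all terms before $(k,j)$ vanish at $y$, then*
$$
\langle z_j,\bar w(B)\rangle\ge\min\{\langle z_j,y\rangle,M^k\}-1-CB/M .
$$

**Proof.** (a) For $j\ge2$, let $I_{k,j}$ be the segment from $M^kv_{j-1}$ to $M^kv_j$. Let $I_{k,1}$ start at $M^{k-1}v_N$ and run in direction $z_1$ until $\langle z_1,\cdot\rangle=M^k$. Each segment ends where the next one starts, except for a gap of length at most $M^{k-1}\|v_N\|$ after $I_{k,1}$.

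All terms before $(k,j)$ vanish on $I_{k,j}$. For $j\ge2$, this follows from (F2) at the two endpoints. For $j=1$, it follows from (F2) and $\langle z_i,z_1\rangle>0$. These terms are nonnegative, so their gradients vanish there too.

Define a comparison sequence by starting at $y_0=v_N$ on $I_{1,1}$. Suppose $y_t$ is on $I_{k,j}$. If $\langle z_j,\,y_t+\eta\mu_{k,j}z_j\rangle\le M^k-1$, take the *regular step* $y_{t+1}=y_t+\eta\mu_{k,j}z_j$. Otherwise, *jump* to the start of the next segment. Each segment is completed in finitely many steps.

Let $T(w)=w-\eta\nabla\mathcal R(w)$, and consider the error $\|y_{t+1}-T(y_t)\|$.

* In a regular step, term $(k,j)$ has gradient $-\mu_{k,j}z_j$ at $y_t$. By (F1), the error is at most $(C/M)\|y_{t+1}-y_t\|$.
* In a jump, $y_t$ is within $O(1)$ of the end of its segment, and $\nabla\mathcal R$ is bounded. The error is $O(1)$, plus the length of the gap if $j=1$.

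Here $O(\cdot)$ may depend on the template, $M$, $\eta$ and $w_0$, but not on $k$ or $t$.

Suppose $y_t$ is on $I_{k,j}$, and put $a_t=\langle z_1,y_t\rangle\le C\|y_t\|$. Then $a_t\ge M^k$ if $j\ge2$, and $a_t\ge M^{k-1}$ if $j=1$. In both cases, summing geometric series shows that the regular steps so far have total length at most $Ca_t$, and that the gaps crossed so far have total length at most $Ca_t/M$. There have been at most $Nk$ jumps.

The gradient step $T$ is nonexpansive, because $\mathcal R$ is convex and $\eta\le1/\beta$. So $\|w_t-y_t\|$ is at most $\|w_0-y_0\|$ plus the sum of the errors:
$$
\|w_t-y_t\|\le Ca_t/M+O(k)\le(C/M+o(1))\,\|y_t\| .
$$
The direction of every $y_t$ lies in $P$, and the sequence visits $M^kv_N$ for every $k$. This proves (a).

(b) Put $a=\langle z_j,\bar w(B)\rangle-M^k$ and $a'=\min\{\langle z_j,y\rangle-M^k,0\}$. We may assume $a<a'$, in which case $h(a)-h(a')\ge a'-a-1$. The terms before $(k,j)$ vanish at $y$ and are nonnegative at $\bar w(B)$. Since $\|y-\bar w(B)\|\le2B$, fact (F1) gives
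$$
0\ge\mathcal R(\bar w(B))-\mathcal R(y)\ge\mu_{k,j}\,(a'-a-1-CB/M).\qquad\blacksquare
$$

**Proof of Theorem 8.** Let $\varphi=\arcsin(\tan\theta)<\pi/2$. Write $e(\alpha)=(\cos\alpha,\sin\alpha)$ and $p=e(\varphi)$. For large $N$, put $\tau=\varphi/(N-1)$ and, for $1\le j\le N$,
$$
\alpha_j=(j-1)\tau,\quad r_j=\sin\varphi\,\cos^{j-1}\tau,\quad z_j=\frac{e(\alpha_j)}{\cos(\varphi-\alpha_j)},\quad v_j=p-r_j\,e(\alpha_j+\pi/2).
$$
Then $\langle z_j,v_j\rangle=\langle z_j,p\rangle=1$. Moreover,
$$
v_1=\cos\varphi\;e(0),\qquad v_j-v_{j-1}=r_{j-1}\sin\tau\;e(\alpha_j)\quad(j\ge2).
$$
All inner products $\langle z_i,z_j\rangle$ are positive. So $\langle z_i,v_j\rangle$ is positive and increasing in $j$, and we have a template.

The point $v_{j-1}$ has polar angle at most $\alpha_{j-1}<\alpha_j$, so the polar angle increases along the polygon from $v_1$ to $v_N$. Hence $P$ is the arc of angles $[0,\varphi-\arctan r_N]$. As $N\to\infty$ we have $r_N\to\tan\theta$, so this arc tends to $[0,\varphi-\theta]=[0,\Phi(\theta)]$. By Lemma 12(a), $\Omega_{\rm gd}$ lies within $C/M$ of $P$.

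The point $p=z_N$ is an $N$-witness of norm one. Apply Lemma 12(b) to term $(k,N)$, with $y=M^kp$ and $B=M^k$. This gives
$$
\liminf_{k\to\infty}\ \langle p,\bar w(M^k)\rangle/M^k\ge1-C/M .
$$
So $\Omega_{\rm reg}$ contains a direction within $C/\sqrt M$ of $p$, and $p$ has polar angle $\varphi$. Take $N$ large, and then $M$ large. $\blacksquare$

**Proof of Theorem 9.**

*Step 1: two spherical curves.* We use a curve $Z$ with $\|Z\|=1$, $\|\dot Z\|=\nu$ and $\|\ddot Z\|\le2\nu^2$.

* For the first instance, take $\nu=1/(4r)$ and $Z(s)=(\cos\nu s,\sin\nu s)$.
* For the second, take $m=\lfloor r^{-4}/64\rfloor$, $\nu=\sqrt m$ and $Z(s)=\big(\binom mi^{1/2}\cos^{m-i}s\,\sin^is\big)_{i=0}^m$. Then $\langle Z(s),Z(s')\rangle=\kappa(s'-s)$, where $\kappa=\cos^m$. So $\|\dot Z\|^2=-\kappa''(0)=m$ and $\|\ddot Z\|^2=\kappa^{(4)}(0)=3m^2-2m$.

In both cases, $\nu\ge5$ and $r^2\nu\le1/8$. Put $D=r/\nu$. Then $D=4r^2$ in the first case, and $D\le16r^3$ in the second.

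*Step 2: a spiral and its witnesses.* Add one coordinate, and let $u=(1,0,\dots,0)$. For $s\in[0,1]$, define
$$
c(s)=\big(1+s,\ rsZ(s)\big),\qquad q(s)=\big(1+s,\ r\dot Z(s)/\nu^2\big).
$$
The component of $\dot c(s)$ orthogonal to $u$ is $rZ+rs\dot Z$, which has norm at most $2r\nu$. Therefore, for all $s,s'$,
$$
\langle\dot c(s),c(s')\rangle\ge1-2r^2\nu\ge\tfrac34,\qquad\langle\dot c(s),q(s')\rangle\ge1-2r^2\ge\tfrac34 . \tag{8}
$$
We claim that whenever $\sigma=s'-s\ge0$,
$$
\langle\dot c(s),q(s')-c(s)\rangle\ge0,\qquad\langle\dot c(s),c(s')-c(s)\rangle\ge\sigma/2 . \tag{9}
$$
Since $Z\perp\dot Z$, the first expression equals $r^2s-r^2s=0$ at $s'=s$. Its derivative in $s'$ is at least $1-(2r\nu)(2r)\ge1/2$.

The second expression also vanishes at $s'=s$. For the first curve, its derivative in $s'$ is at least $1-(2r\nu)^2=3/4$. For the second curve, the expression equals
$$
\sigma+r^2\big(s'\kappa(\sigma)-s-ss'\kappa'(\sigma)\big).
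$$
On $[0,1]$ we have $-\nu\le\kappa'\le0$, and hence $\kappa(\sigma)\ge1-\nu\sigma$. So the expression is at least $\sigma-r^2\nu\sigma\ge\sigma/2$. This proves (9).

*Step 3: the template.* Fix a small $\epsilon>0$ and a large integer $L\ge1/\epsilon$. Put
$$
s_i=i/L,\qquad y_i=q(s_i)+\epsilon u\quad(0\le i\le L),\qquad d_i=L\big(c(s_i)-c(s_{i-1})\big)\quad(1\le i\le L).
$$
Then $\langle d_i,u\rangle=1$, and $\|d_i-\dot c(s_i)\|=O(1/L)$ uniformly in $i$. For large $L$, (8) shows that all products $\langle d_i,c(s_j)\rangle$ and $\langle d_i,y_j\rangle$ are positive. For $i\le j$, (9) gives
$$
\begin{aligned}
\langle d_i,c(s_j)-c(s_i)\rangle&\ge(s_j-s_i)\big(\tfrac12-O(1/L)\big)\ge0,\\
\langle d_i,y_j-c(s_i)\rangle&\ge\epsilon-O(1/L)\ge0 .
\end{aligned}
$$
Hence the following is a template with $N=2L+1$, in which each $y_i$ is a $(2i+1)$-witness:
$$
\begin{aligned}
v_{2i+1}&=c(s_i),& z_{2i+1}&=u/(1+s_i)&&(0\le i\le L),\\
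v_{2i}&=c(s_i),& z_{2i}&=d_i/\langle d_i,c(s_i)\rangle&&(1\le i\le L).
\end{aligned}
$$

*Step 4: the regularization path stays near $u$.* Put $\Lambda=(1+\epsilon)\sqrt{1+D^2}$, so that $\|y_i\|\le(1+s_i)\Lambda$. Given a large $B$, put $b=B/\Lambda$. For some $k$, one of the following cases holds.

* If $M^k\le b\le2M^k$, take the largest $i$ with $M^k(1+s_i)\le b$. Then $M^k(1+s_i)\ge(1-\epsilon)b$. Apply Lemma 12(b) to term $(k,2i+1)$, with $y=M^ky_i$.
* If $2M^{k-1}<b<M^k$, let $y=M^{k-1}y_L+(b-2M^{k-1})u$. Then $\|y\|\le B$ and $\langle u,y\rangle\ge b$. All terms before $(k,1)$ vanish at $y$, because $\langle z_j,u\rangle>0$ for all $j$. Apply Lemma 12(b) to term $(k,1)$.

In both cases,
$$
\frac{\langle u,\bar w(B)\rangle}B\ge\frac{1-\epsilon}\Lambda-\frac2B-\frac{2C}M .
$$
Now $(1+D^2)^{-1/2}=\cos(\arctan D)>\cos D$. Choose $\epsilon$ small, then $L$ large, and then $M$ large. With these choices $\Omega_{\rm reg}$ lies within angle $D$ of $u$, so its diameter is at most $2D$.

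*Step 5: gradient descent moves away from $u$.* The point $v_N=(2,rZ(1))$ makes angle $\arctan(r/2)\ge0.49r$ with $u$, while $D\le r/5$. By Lemma 12(a), some element of $\Omega_{\rm gd}$ is at angle at least $0.29r-C/M$ from $\Omega_{\rm reg}$. This is at least $r/4$ for large $M$. $\blacksquare$

## Appendix C. Omitted proofs from Section 4

**Proof of Theorem 10.** Let $\ell$ be $G$-Lipschitz. Write $\Pi_S$ and $\Pi_\perp$ for the projections onto $S$ and $S^\perp$.

*Step 1: the decomposition.* We rederive the facts we need from Ji and Telgarsky (2019). By the definition of $D_s$, we have $K\subseteq S^\perp$. Summing one vector of $K$ for each $i\in D_c$ gives a vector $y^\ast\in K$ with positive margin on all of $D_c$.

Every nonzero $v\in S$ has negative margin on some point of $D_s$. Otherwise $v+\lambda y^\ast$ would lie in $K$ for large $\lambda$, contradicting $K\subseteq S^\perp$. On any sublevel set of $\mathcal R$ all margins are bounded below, since $\ell\ge0$ and $\ell(a)\to\infty$ as $a\to-\infty$. By compactness of the unit sphere of $S$, it follows that $\Pi_Sw$ is bounded on each sublevel set.

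If $D_c$ were empty, $\mathcal R$ would therefore have a minimizer. So $D_c\neq\emptyset$, and $\hat u=y^\ast/\|y^\ast\|\in S^\perp$ has some margin $\gamma\in(0,1]$ on $D_c$. Thus $f$ is positive and has infimum $0$.

*Step 2: both paths are bounded in $S$.* On $K$ we have $\mathcal R\le\ell(0)$. So for $y\in K$,
$$
\|w_{t+1}-y\|^2\le\|w_t-y\|^2-2\eta\big(\mathcal R(w_t)-\ell(0)\big)+\eta^2G^2 .
$$
The distance from $w_t$ to $K$ can therefore increase only when $\mathcal R(w_t)\le\ell(0)+\eta G^2/2$, and then by at most $\eta G$. On that sublevel set the distance to $K$ is bounded, because $\Pi_Sw$ is bounded and $\Pi_\perp w+\lambda\hat u\in K$ for a fixed large $\lambda$.

Hence the distance from $w_t$ to $K$ is bounded for all $t$, and so is $\Pi_Sw_t$. Also $\Pi_S\bar w(B)$ is bounded, since $\mathcal R(\bar w(B))\le\ell(0)$. Choose $c$ so that $c\gamma$ bounds the norms of both projections. Comparing margins on $D_c$ shows that
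$$
\mathcal R_c(y+v+c\hat u)\le\mathcal R_c(y)\qquad\text{for all } y\text{ and all }\|v\|\le c\gamma . \tag{10}
$$

*Step 3: the admissible sequence.* Let $w_t'=\Pi_\perp w_t+c\hat u$, so that $\|w_t-w_t'\|\le2c$. Put $g_t=-\eta\nabla\mathcal R_c(w_t)$. Since $\nabla\mathcal R_s$ takes values in $S$, the increments are $\xi_t=w'_{t+1}-w'_t=\Pi_\perp g_t$. They satisfy
$$
\eta G\ge\|\xi_t\|\ge\langle\hat u,\xi_t\rangle=\langle\hat u,g_t\rangle\ge\gamma\|g_t\|\ge\gamma\|\xi_t\| .
$$
We have $\sum_t\|\xi_t\|=\infty$. Otherwise $(w_t)$ would be bounded, and then $\langle\hat u,g_t\rangle$ would stay above a positive constant, a contradiction.

Suppose $y\in S^\perp$ and $f(y)\le f(w_t')$. By (10), $f(w_t')\le\mathcal R_c(w_t)$, so convexity gives $\langle g_t,y-w_t\rangle\ge0$. Therefore
$$
\langle\xi_t,y-w_t'\rangle=\langle g_t,y-w_t'\rangle\ge-2c\|g_t\|\ge-(2c/\gamma)\|\xi_t\| .
$$
Lemma 11, with $\tilde w_t=w_t'$ and $e_t=2c/\gamma$, shows that $(w_t')$ is admissible for $f$.

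*Step 4: the two regularization paths.* For $B>2c$, let $p=\bar w(B)$, $q=\bar w'(B-2c)$ and $y=q+\Pi_Sp+c\hat u$. Then $\|y\|\le B$ and $\mathcal R_s(y)=\mathcal R_s(p)$. The optimality of $p$ gives $\mathcal R_c(p)\le\mathcal R_c(y)$. Using (10) twice,
$$
f(\Pi_\perp p+c\hat u)\le\mathcal R_c(p)\le\mathcal R_c(y)\le f(q).
$$
Now (1), applied to $f$ at radius $B-2c$, yields
$$
\|\Pi_\perp p+c\hat u-q\|^2\le(B+c)^2-(B-2c)^2\le6cB,\qquad\|\bar w'(B)-q\|^2\le4cB .
$$
Hence $\|\bar w(B)-\bar w'(B)\|=O(\sqrt B)$.

The primed and unprimed paths thus differ by vectors that are negligible relative to their norms. Such perturbations do not change limit directions, oscillations, asymptotic angles or $\rho$. By (1), they also preserve part 3 of Theorem 4. Applying Theorems 4 and 5 to the primed pair completes the proof. $\blacksquare$
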